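\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ind}{\underline{N}}
\newcommand{\Met}{\mathcal{M}}
\newcommand{\Rl}{\mathcal{R}}
\newcommand{\Al}{\mathcal{Z}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\srad}{\boldsymbol{\rho}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cle}{\preceq}
\newcommand{\cge}{\succeq}
\newcommand{\dfn}{\triangleq}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Complexity of Componentwise Bounds for Switching Systems:\\
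Hardness of Coordinate Changes and Approximation by Nonminimal Realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of applying the componentwise method of Haimovich and Seron, which bounds a perturbed switching linear system by one positive time-invariant system. The method needs a complex change of coordinates after which all modes are dominated by a single Hurwitz Metzler matrix. We prove that deciding whether such a change exists is NP-hard, already for two modes that share a quadratic Lyapunov function. Unless $\mathrm{EXP}=\mathrm{NEXP}$, there is no polynomial-time algorithm even when the two matrices have norm at most one and the condition is promised to hold or fail by a small fixed margin, independent of the dimension.

We then show that this fixed-margin obstruction disappears when additional states are allowed. For normalized data, a fixed number of modes and a fixed tolerance $\eps$, linear programming produces in polynomial time a nonminimal realization whose certified decay rate is within $\eps$ of every positive rate certified by any realization, of any order. A second version produces ultimate-bound gains that exceed by at most $\eps$, entry by entry, those of all competing realizations at once. Here the competing gains are evaluated with $\eps$ less damping and must lie below a given bound, on which the running time depends polynomially. The degree of the polynomial is large, so the algorithms are of theoretical interest.
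\end{abstract}

\section{Introduction}

A switching system moves among finitely many modes according to a signal over which the analyst has no control \cite{Lib}. When persistent perturbations act on it, the state need not converge, and the useful information consists of transient and ultimate bounds. It is often important to have a separate bound for each state component, in terms of separate bounds on the perturbation components.

The method developed in \cite{KHS,HS10,HS} provides such bounds, including for perturbations that depend on a delayed state. Its central hypothesis is the existence of a complex matrix $V$ such that the transformed modes $V^{-1}A_iV$ are dominated entrywise by one Hurwitz Metzler matrix. The hypothesis holds for simultaneously triangularizable Hurwitz modes, and it implies the existence of a common quadratic Lyapunov function (CQLF) \cite{MMK,HS}. Once $V$ is known, the bounds are easy to evaluate.

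The difficulty lies in finding $V$. Haimovich and Seron \cite{HS} use a nonconvex search, whose failure proves nothing: for one planar system they report more than a thousand unsuccessful runs. Their main example also shows that different admissible matrices give different bounds. This leaves two questions. Can an admissible $V$ be found efficiently whenever there is one? Can one compute bounds that compete with the best choice of $V$?

This paper makes two contributions. The first is a negative answer to the first question, under standard complexity assumptions. Deciding whether $V$ exists is NP-hard for two modes with a CQLF. Unless $\mathrm{EXP}=\mathrm{NEXP}$, the problem remains intractable for normalized pairs that satisfy or violate the hypothesis by a fixed margin. The difficulty is therefore not confined to borderline systems. With three modes, NP-hardness also holds for real $V$.

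The second contribution is a positive answer to the second question, up to a tolerance. We replace the change of coordinates by a possibly nonminimal realization, to which the comparison argument applies unchanged. For normalized data, a fixed number of modes and a fixed tolerance, we compute in polynomial time realizations that compete with realizations of every order, and hence with every $V$. Theorem~\ref{thm:alg} gives the precise guarantees for the decay rate and the ultimate bounds. Together, the results show that at a fixed margin the obstruction is the requirement of using exactly $n$ states.

The closest hardness results concern other properties. Approximating the joint spectral radius is NP-hard \cite{TB}, and so is deciding continuous-time switching stability when the number of modes grows with the dimension \cite{GO}. In our two-mode instances, stability can be verified by linear matrix inequalities. Berger and Sankaranarayanan \cite{BS} prove NP-hardness for polyhedral Lyapunov functions with a given number of pieces, using state-dependent switching. Our fixed-margin result contrasts with the joint spectral radius of two matrices, which can be approximated to any fixed relative accuracy in polynomial time \cite{BN}. To our knowledge, neither a hardness result nor an approximation guarantee was available for the componentwise method.

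Several of our tools come from earlier work. We encode discrete choices by simplices nested between polytopes, an idea used by Vavasis \cite{Vav} for nonnegative matrix factorization. The rotated orthants that we use also appear in that literature \cite{HSS}. The fixed-margin reduction starts from the tiling theorem of Gottesman and Irani \cite{GI}. Additional states are a familiar device in positive realization \cite{BF} and in interval reachability \cite{SS}. Growth rates of tensor norms have been used to characterize simultaneous similarity to contractions \cite{ShSh}, and our algorithm uses the barycentric spanners of \cite{AK}. The main new steps are two estimates that do not depend on the dimension. One recovers a tiling from an arbitrary, possibly ill-conditioned, matrix $V$. The other allows one Euler step size to serve against all competing realizations, however fast their internal dynamics.

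Section~\ref{sec:prob} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives an example and Section~\ref{sec:conc} concludes. The proofs are collected in the appendix.

\textbf{Notation.} We write $\Ind=\{1,\dots,N\}$ and $\ii=\sqrt{-1}$, and $\one$ is a vector of ones. The symbols $|\cdot|$, $\max$, $\limsup$, $\cle$ and $\prec$ act entrywise. The spectral radius and abscissa are $\srad$ and $\ab$. The norm $\|X\|_\infty$ is the largest absolute row sum, and
$\mu_\infty(X)=\max_j(\re X_{jj}+\sum_{k\ne j}|X_{jk}|)$, so that $\|e^{Xt}\|_\infty\le e^{\mu_\infty(X)t}$ for $t\ge0$. A matrix is \emph{monomial} if it has exactly one nonzero entry in each row and column. The arithmetic mean over a finite set is denoted $\avg$. Inputs to algorithms are rational, and outputs have rational real and imaginary parts. EXP and NEXP are deterministic and nondeterministic exponential time.

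\section{Problem Formulation}\label{sec:prob}

We first describe the systems and the search problem, and then introduce realizations of arbitrary order.

\subsection{Problem statement}

Consider
\begin{equation}\label{eq:sys}
\dot x(t)=A_{\sigma(t)}x(t)+Hw(t),\qquad |w(t)|\cle\delta(\theta(t)),\qquad
\theta(t)\dfn\max_{t-\bar\tau\le s\le t}|x(s)|,
\end{equation}
where $A_i\in\R^{n\times n}$, $H\in\R^{n\times p}$, the signal $\sigma(t)\in\Ind$ is piecewise constant, and the initial function is continuous. We assume that the first $n$ columns of $H$ form the identity. This can always be arranged by adding perturbation components whose bound is zero.

For a complex square matrix $X$, let $\Met(X)$ have diagonal entries $\re X_{jj}$ and off-diagonal entries $|X_{jk}|$. This matrix is \emph{Metzler}, meaning that its off-diagonal entries are nonnegative. For $A=(A_1,\dots,A_N)$ define
\begin{equation}
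\alpha(A)\dfn\inf_V\ \ab\Big(\max_{i\in\Ind}\Met(V^{-1}A_iV)\Big),\qquad
\nu(A)\dfn\inf_V\ \max_{i\in\Ind}\mu_\infty(V^{-1}A_iV),
\end{equation}
with infima over invertible $V\in\C^{n\times n}$. The hypothesis of \cite{HS10,HS} is $\alpha(A)<0$. The weaker condition $\nu(A)<0$ asks for a common Lyapunov function $\|V^{-1}x\|_\infty$. We wish to determine the cost of testing these conditions and of computing good componentwise bounds.

\subsection{Definitions and properties}

\begin{defn}[Realization]
A \emph{realization of order $m$} of \eqref{eq:sys} is a tuple $\Rl=(U,\Lambda_1,\dots,\Lambda_N,W)$, with $U\in\C^{n\times m}$, $\Lambda_i\in\C^{m\times m}$ and $W\in\C^{m\times p}$, such that
\begin{equation}\label{eq:real}
U\Lambda_{i_1}\cdots\Lambda_{i_r}W=A_{i_1}\cdots A_{i_r}H
\quad\text{for all }r\ge0\text{ and }i_1,\dots,i_r\in\Ind.
\end{equation}
Its \emph{comparison matrix} is $\Lambda=\Lambda(\Rl)\dfn\max_i\Met(\Lambda_i)$. We call $\Rl$ \emph{admissible} if $\Lambda$ is Hurwitz. When $\Lambda+\gamma I$ is Hurwitz, the \emph{gain matrix} with shift $\gamma$ is
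\[
K_\gamma(\Rl)\dfn-|U|(\Lambda+\gamma I)^{-1}|W|.
\]
\end{defn}

The realizations of order $n$ are exactly the tuples $(V,V^{-1}A_1V,\dots,V^{-1}A_NV,V^{-1}H)$.

\begin{lem}\label{lem:met}
Let $\Lambda$ be Metzler and let $\Met(X)\cle\Lambda$.
\begin{enumerate}[a)]
\item $|e^{Xt}|\cle e^{\Lambda t}$ for $t\ge0$. In particular, $\ab(X)\le\ab(\Lambda)$.
\item If $\re\lambda\ge\gamma>\ab(\Lambda)$, then $|(\lambda I-X)^{-1}|\cle(\gamma I-\Lambda)^{-1}$.
\item If $\gamma>\ab(\Lambda)$, then $v=(\gamma I-\Lambda)^{-1}\one$ satisfies $v\succ0$ and $\Lambda v\prec\gamma v$.
\end{enumerate}
\end{lem}

These facts are standard. Part a) follows from the Lie product formula applied to the diagonal and off-diagonal parts of $X$, and b) and c) follow by integration. Replacing $V$ by $V\diag(v)$, with $v$ as in c), shows that $\nu(A)\le\alpha(A)$.

\section{Main Results}\label{sec:main}

Section~\ref{sec:prev} recalls how a comparison matrix yields bounds. Section~\ref{sec:hard} treats realizations of order $n$, and Section~\ref{sec:alg} treats realizations of higher order.

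\subsection{Previous results: Bounds from a comparison matrix}\label{sec:prev}

For realizations of order $n$, the bounds below are essentially those of \cite{HS10,HS}. The extension to higher order requires no new idea.

\begin{theorem}\label{thm:prev}
Let $\Rl$ be admissible, let $K=K_0(\Rl)$, and let $W_x$ consist of the first $n$ columns of $W$. Then
\begin{equation}\label{eq:trans}
|x(t)|\cle|U|e^{\Lambda t}|W_x||x(0)|+\int_0^t|U|e^{\Lambda(t-s)}|W||w(s)|\,ds .
\end{equation}
If $\delta(\theta)=F\theta+\bar w$ with $F\cge0$, $\bar w\cge0$ and $\srad(KF)<1$, then, for every $\bar\tau\ge0$ and every initial function,
\begin{equation}\label{eq:ub}
\limsup_{t\to\infty}|x(t)|\cle(I-KF)^{-1}K\bar w .
\end{equation}
\end{theorem}

Thus $-\ab(\Lambda)$ is the certified decay rate. The ultimate bound depends on the realization only through $K$, and decreasing any entry of $K$ can only improve it.

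\subsection{Hardness of finding a change of coordinates}\label{sec:hard}

Let $\textsc{Gap}(\eps)$ be the following promise problem. The input is a pair $A=(A_1,A_2)$ of real rational $n\times n$ matrices that satisfy $\|A_i\|_2\le1$ and admit a CQLF. The task is to distinguish
\[
\text{YES: }\ \alpha(A)<-\eps\qquad\text{from}\qquad\text{NO: }\ \nu(A)>\eps .
\]

\begin{theorem}\label{thm:hard}\leavevmode
\begin{enumerate}[(a)]
\item Inverse-polynomial margin. $\textsc{Gap}(n^{-5})$ is NP-hard. In particular, deciding $\alpha(A)<0$, or $\nu(A)<0$, is NP-hard for two modes with a CQLF.
\item Fixed margin. There is an absolute rational constant $\eps_*\in(0,1]$ such that $\textsc{Gap}(\eps_*)$ has no polynomial-time algorithm unless $\mathrm{EXP}=\mathrm{NEXP}$.
\end{enumerate}
\end{theorem}

The assumption $\mathrm{EXP}\ne\mathrm{NEXP}$ implies $\mathrm P\ne\mathrm{NP}$, and the converse is not known. We do not claim NP-hardness at a fixed margin.

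The proof has three stages. Fast rotations in opposite directions force $V$ to be close to block diagonal. Recurrence of the planar random walk then forces two commuting shifts to be close to monomial in the new coordinates. Finally, a count of the available coordinates leaves exactly three at each site of a grid, and these three must select a tile. The count depends on $V$ being square.

A further mode gives a result for real transformations. It also covers common transformations to Metzler form, the form sought in interval observer design \cite{REZ}.

\begin{theorem}\label{thm:real}
It is NP-hard to distinguish the following two cases for a real rational triple $A=(A_1,A_2,A_3)$:
\begin{enumerate}[(i)]
\item some real $V$ makes every $V^{-1}A_iV$ Metzler and $\max_iV^{-1}A_iV$ Hurwitz;
\item $\alpha(A)>0$.
\end{enumerate}
\end{theorem}

\subsection{Near-optimal bounds from nonminimal realizations}\label{sec:alg}

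The normalization in the next theorem can be obtained by rescaling time and the perturbation components.

\begin{theorem}\label{thm:alg}
Let $\eps\in(0,1]$, $A_1,\dots,A_N$ and $H$ be rational. Suppose that $\|A_i\|_2\le1$ and that the columns of $H$ have Euclidean norm at most one.
\begin{enumerate}[(a)]
\item Decay rate. One can compute a realization $\Rl^a$ such that
\[
\ab(\Lambda(\Rl^a))\le\ab(\Lambda(\Rl))+\eps
\]
for every admissible realization $\Rl$, of any order.
\item Ultimate bounds. Given an integer $\bar K\ge1$, one can compute a realization $\Rl^b$ with the following property. If $\Rl$ is any realization, of any order, such that $\Lambda(\Rl)+\eps I$ is Hurwitz and no entry of $K_\eps(\Rl)$ exceeds $\bar K$, then $\Rl^b$ is admissible and
\[
K_0(\Rl^b)\cle K_\eps(\Rl)+\eps\one\one^\top .
\]
\item Cost. There is $D$, bounded by a polynomial in $N/\eps$, such that the orders are at most $(2n\bar K)^D$ and the running times are polynomial in $(2n\bar K)^D$ and the input length. For (a), take $\bar K=1$.
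\end{enumerate}
\end{theorem}

Part (a) places no restriction on the conditioning of the competing realization. It also gives a conclusive negative test: if $\ab(\Lambda(\Rl^a))\ge\eps$, then no admissible $V$ exists. In part (b), the same $\Rl^b$ serves against all competitors, although the best competitor may differ from one entry to another.

\begin{rem}
Part (b) compares bounds formed with $|W|$, which is $|V^{-1}H|$ at order $n$. Haimovich and Seron \cite{HS} also allow mode-dependent input matrices, and the quantity $\max_{|w|\cle\bar w}|V^{-1}Hw|$, which can be smaller than $|V^{-1}H|\bar w$ for complex $V$. Part (b) makes no comparison with these refinements. They do not affect part (a).
\end{rem}

\begin{cor}\label{cor:sep}
Fix a rational $\eps\in(0,\eps_*]$, and consider rational pairs with $\|A_i\|_2\le1$, $H=I$ and $\alpha(A)<-\eps$. An admissible realization can be found in polynomial time. Unless $\mathrm{EXP}=\mathrm{NEXP}$, no polynomial-time algorithm always finds an admissible realization of order $n$, although one exists.
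\end{cor}

We next describe the construction behind Theorem~\ref{thm:alg}. Set
\begin{equation}\label{eq:par}
\vartheta=\frac{\eps}{24N},\qquad \kappa=\frac{12}{\vartheta},\qquad h=\frac{\eps}{\kappa^4},\qquad \xi=\frac{h\eps}{8},\qquad B_i=I+hA_i .
\end{equation}
For a word $\omega=(z_1,\dots,z_r)$ of functions $z_t:\Ind\to\C$, put $\chi_\omega(i_1,\dots,i_r)=z_1(i_1)\cdots z_r(i_r)$. The projective tensor norm of $f:\Ind^r\to\C$ is
\[
\|f\|_\pi\dfn\inf\Big\{\sum_\omega|c_\omega| : f=\sum_\omega c_\omega\chi_\omega\Big\},
\]
where the sums are finite and all letters satisfy $|z_t(i)|\le1$.

Let $\mathcal D$ consist of the points of $(\Z+\ii\Z)/\lceil4/\xi\rceil$ in the closed unit disc, and let $\Al$ be the set of functions $\Ind\to\mathcal D$. For $r\ge1$, consider the linear program
\begin{equation}\label{eq:lp}
\|f\|_\Al\dfn\min\Big\{\sum_{\omega\in\Al^r}c_\omega : c_\omega\ge0,\ f=\sum_{\omega\in\Al^r}c_\omega\chi_\omega\Big\}.
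\end{equation}
Since $\Al=-\Al$, this is a norm over $\R$. The convex hull of $\mathcal D$ contains the disc of radius $1/(1+\xi)$, and the phase of a coefficient can be absorbed into $z_1$. Hence
\begin{equation}\label{eq:cmp}
\|f\|_\Al\le(1+\xi)^r\|f\|_\pi .
\end{equation}

Fix a depth $k\ge2$ and a real invertible matrix $S$. Solving \eqref{eq:lp} separately for each entry gives nonnegative matrices $C_\omega$ with
\begin{align*}
SB_{i_1}\cdots B_{i_r}H&=\sum_{\omega\in\Al^r}\chi_\omega(i_1,\dots,i_r)\,C_\omega\qquad(1\le r<k),\\
SB_{i_1}\cdots B_{i_k}S^{-1}&=\sum_{\omega\in\Al^k}\chi_\omega(i_1,\dots,i_k)\,C_\omega .
\end{align*}
For the empty word put $C_\emptyset=SH$, and let $G_r=\sum_{\omega\in\Al^r}|C_\omega|$ for $0\le r\le k$.

The realization has one block of $n$ states for every word of length less than $k$. Let $\Gamma_i$ have the blocks
\begin{equation}\label{eq:tree}
[\Gamma_i]_{\omega,\omega z}=z(i)I\quad(\omega\in\Al^r,\ r<k-1,\ z\in\Al),\qquad
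[\Gamma_i]_{\omega,\emptyset}=\sum_{z\in\Al}z(i)C_{\omega z}\quad(\omega\in\Al^{k-1}),
\end{equation}
all others being zero. Define $\Rl(S,k)$ by taking $\Lambda_i=(\Gamma_i-I)/h$, $U=S^{-1}[I\ 0\ \cdots\ 0]$ with $I$ in position $\emptyset$, and $W$ equal to the block column of the $C_\omega$ with $\omega$ of length less than $k$.

\begin{lem}\label{lem:tree}
$\Rl(S,k)$ is a realization, and its comparison matrix satisfies $\ab(\Lambda)\le(\srad(G_k)^{1/k}-1)/h$. If $S=I$ and $\srad(G_k)<1$, then
\[
K_0(\Rl(I,k))\cle(I-G_k)^{-1}\,h\sum_{r=0}^{k-1}G_r .
\]
\end{lem}

Both parts of Theorem~\ref{thm:alg} use a depth of order $\log(2n\bar K)$ for fixed $N$ and $\eps$. Part (b) uses $S=I$. In part (a), $S$ is obtained from further linear programs and a Lyapunov equation.

\section{Example}\label{sec:ex}

The following system shows how one additional state can combine the advantages of different coordinate systems. It is small enough to treat by hand. Let
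\[
A_{1,2}=\begin{bmatrix}-1&0&0\\0&-1&0\\ \pm1&\mp1&-1\end{bmatrix},\qquad
H=\begin{bmatrix}1&0&0&1\\0&1&0&1\\0&0&1&0\end{bmatrix}.
\]

\subsection{Gain matrices}

The coordinates $(x_1,x_2,x_3)$ and $(x_1-x_2,x_2,x_3)$ give, respectively,
\[
K_0=\begin{bmatrix}1&0&0&1\\0&1&0&1\\1&1&1&2\end{bmatrix}
\quad\text{and}\quad
K_0=\begin{bmatrix}1&2&0&1\\0&1&0&1\\1&1&1&0\end{bmatrix}.
\]
Now use the four states $z=(x_1,x_2,x_3,x_1-x_2)$, with $\dot z_3=-z_3\pm z_4+w_3$ and $\dot z_4=-z_4+w_1-w_2$. This gives
\begin{equation}\label{eq:exK}
K_0=\begin{bmatrix}1&0&0&1\\0&1&0&1\\1&1&1&0\end{bmatrix}=\int_0^\infty|e^{A_1t}H|\,dt .
\end{equation}
Every realization satisfies $|U|e^{\Lambda t}|W|\cge|e^{A_1t}H|$, so \eqref{eq:exK} is optimal in every entry.

No realization of order three attains it. Equality of the integrals would force equality of the integrands at $t=0$, and thus $|V||V^{-1}|=I$. Then $V$ would be monomial and would give the same gain matrix as $V=I$.

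\subsection{Affine perturbation bound}

Suppose that $w_1=w_3=0$, $|w_2|\le f\theta_1+1$ and $|w_4|\le f\theta_3$, with $f\ge0$. For both coordinate systems above, $\srad(K_0F)=(1+\sqrt2)f$, so Theorem~\ref{thm:prev} requires $f<\sqrt2-1$. For \eqref{eq:exK} we have $\srad(K_0F)=f$. At $f=1/2$, for example, $\limsup|x(t)|\cle[2/3,\ 2,\ 4/3]^\top$ for every delay.

The threshold $f=1$ is exact. Take $\sigma=1$, $w_2=-(x_1+1)$ and $w_4=x_3$. Then $z_1+z_3+z_4$ has derivative one, so the state is unbounded.

\section{Conclusions}\label{sec:conc}

The hypothesis of the componentwise method is NP-hard to test, even for two quadratically stable modes. Unless $\mathrm{EXP}=\mathrm{NEXP}$, it cannot be tested in polynomial time even at a small fixed margin. For normalized data, a fixed number of modes and a fixed tolerance, nonminimal realizations nevertheless give near-optimal decay rates and gains in polynomial time, in the sense of Theorem~\ref{thm:alg}.

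Our exponent $D$ is too large for direct numerical use, and $\eps_*$ comes from a compactness argument and has not been estimated. Further work could seek small realizations by column generation in \eqref{eq:lp}, and determine whether the fixed-margin problem is NP-hard.

\appendix
\section{Proofs}

\subsection{Preliminary Lemmas}

The four lemmas of this subsection are used in the hardness proofs.

\begin{lem}\label{lem:iso}
If $\|X\|_\infty,\|X^{-1}\|_\infty\le1+\eta$ with $\eta\le1/10$, then there is a unique permutation $\pi$ such that $|X_{j,\pi(j)}|\ge1-\eta$ and $\sum_{k\ne\pi(j)}|X_{jk}|\le2\eta$ for all $j$.
\end{lem}
\begin{proof}
By the bound on $X^{-1}$, every column has an entry of modulus at least $1/(1+\eta)\ge1-\eta$. By the bound on $X$, no row contains two such entries. Hence every row contains exactly one, and the rest of that row has absolute sum at most $2\eta$.
\end{proof}

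\begin{lem}\label{lem:tri}
For each $q\ge2$ there are rational orthogonal $3\times3$ matrices $O_1,\dots,O_q$, finitely many rational vectors $v_l\cge0$ spanning $\R^3$, and rational $3\times3$ matrices $F_{\tau\tau'}$, $1\le\tau,\tau'\le q$, with the following properties.
\begin{enumerate}[(i)]
\item $O_\tau\one=\one$, $O_\tau^\top v_l\cge0$, $\one^\top v_l=3$ and $\avg_lv_l=\one$. Also, $O_\sigma^\top O_{\sigma'}\cge0$ only if $\sigma=\sigma'$.
\item $F_{\tau\tau'}\one=\one$, $\|F_{\tau\tau'}\|_2=1$ and $v_l^\top F_{\tau\tau'}v_{l'}\ge0$. Also, $O_\sigma^\top F_{\tau\tau'}O_{\sigma'}\cge0$ if and only if $(\sigma,\sigma')\ne(\tau,\tau')$.
\item If $Z\in\C^{3\times3}$ is invertible and $|v_l^\top Z^{-1}|\,|Zv_{l'}|\le v_l^\top v_{l'}$ for all $l,l'$, then $ZO_\tau$ is monomial for some $\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Take rational rotations $O_\tau$ about $\one$ through distinct angles in $[0,\pi/3)$, with $O_1=I$. They exist by the Cayley parametrization. The cone $\mathcal K=\bigcap_\tau O_\tau\R^3_{\ge0}$ has $\one$ in its interior and is invariant under cyclic permutation of the coordinates. Let the $v_l$ generate its extreme rays, normalized by $\one^\top v_l=3$. Cyclic invariance gives $\avg_lv_l=\one$. A nonnegative orthogonal matrix is a permutation matrix, so the choice of angles gives the last assertion.

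(ii) The columns of the $O_\tau$ lie on the circle of centre $\one/3$ and radius $R=\sqrt{2/3}$ in the plane $\one^\top v=1$. Let $d_\tau$ be the first column of $O_\tau$ minus $\one/3$, and put
\[
F_{\tau\tau'}=\tfrac13\one\one^\top-\tfrac34(1+\eta)\,d_\tau d_{\tau'}^\top
\]
for a small rational $\eta>0$. This matrix fixes $\one$ and has norm one. The entries of $O_\sigma^\top F_{\tau\tau'}O_{\sigma'}$ are $\frac13[1-(1+\eta)\cos\phi\cos\phi']$. Here $\phi$ is the angle on the circle between the first column of $O_\tau$ and a column of $O_\sigma$, and $\phi'$ is defined likewise. If $\sigma\ne\tau$, then $|\cos\phi|<1$, and similarly for $\phi'$. For small $\eta$, a negative entry therefore occurs exactly when $(\sigma,\sigma')=(\tau,\tau')$. Choosing any other pair, and using $v_l\in O_\sigma\R^3_{\ge0}$ and $v_{l'}\in O_{\sigma'}\R^3_{\ge0}$, gives $v_l^\top F_{\tau\tau'}v_{l'}\ge0$.

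(iii) Let $z_a$ be the rows of $Z$ and $y_a$ the columns of $Z^{-1}$. Since $v_l^\top v_{l'}=\sum_a(v_l^\top y_a)(z_av_{l'})$, the hypothesis makes every summand real and nonnegative. The $v_l$ span $\R^3$, so we can rescale each $z_a$, and inversely $y_a$, to obtain $z_av_l\ge0$ and $v_l^\top y_a\ge0$ for all $l$, and $z_a\one=1$.

The first inequalities put $z_a^\top$ in the dual cone of $\mathcal K$, and hence in the convex hull of the columns of the $O_\tau$. The second ones show that the cone generated by the $z_a^\top$ contains $\mathcal K$. Each $O_\tau\R^3_{\ge0}$ meets the plane in an inscribed equilateral triangle, so $\mathcal K$ contains the concentric disc of radius $R/2$.

The triangle with vertices $z_a^\top$ thus contains a disc of radius $R/2$ and has area at least $3\sqrt3R^2/4$. It also lies in the disc of radius $R$, where only inscribed equilateral triangles attain this area. Its vertices are therefore columns of the $O_\tau$, spaced by $2\pi/3$. By the choice of angles, they belong to one $O_\tau$.
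\end{proof}

Let $\Gs=\{-1,0,1\}^2$. A \emph{tiling instance} with $q$ tiles consists of a colouring $c$ of the torus $\Z_s^2$, $s\ge3$, and a set of forbidden quadruples $(\text{colour},g,\tau,\tau')$ with $g\in\Gs$ and $1\le\tau,\tau'\le q$. A \emph{model} of the instance is a finite set $J$ with a colouring, also denoted $c$, and an action $j\mapsto j+g$ of $\Z^2$, such that:
\begin{itemize}
\item each colour occurs equally often in $J$ and in $\Z_s^2$;
\item for $j\in J$ and $g\in\Gs$, there is $u\in\Z_s^2$ with $(c(j),c(j+g))=(c(u),c(u+g))$.
\end{itemize}
The torus itself is a model. A \emph{tiling} of $J$ is a map $\tau:J\to\{1,\dots,q\}$ for which no quadruple $(c(j),g,\tau(j),\tau(j+g))$ is forbidden.

A \emph{bipartite block matrix} is a square matrix $M$ whose index set is partitioned into blocks, each labelled even or odd, such that entries joining blocks of equal parity vanish. For such a matrix define
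\[
\beta(M)\dfn\inf\{\|V^{-1}MV\|_\infty : V\text{ complex, invertible and block diagonal}\}.
\]

\begin{lem}\label{lem:tile}
Fix $q\ge2$. There is a rational $\eps_0\in(0,1]$ such that every tiling instance with $q$ tiles can be converted, in time polynomial in $s$, into a real rational bipartite block matrix $M$ with the following properties. All constants depend only on $q$.
\begin{enumerate}[(i)]
\item $M$ has order $\Theta(s^2)$, and its number of blocks is the number of colours plus a constant. It is a contraction in a diagonally weighted Euclidean norm, and $\|M\|_2=O(1)$.
\item If the torus has a tiling, then $V^{-1}MV$ is row stochastic for some real block diagonal $V$.
\item If $\beta(M)<1+\eps_0$, then some model has a tiling.
\end{enumerate}
\end{lem}
\begin{proof}
Use the objects of Lemma~\ref{lem:tri}. A \emph{test} $e$ is either $0$ or a triple $(g,\tau,\tau')$ with $g\in\Gs$. For $e=0$, put $g_e=0$ and $F_e(u)=I$. For $e=(g,\tau,\tau')$, put $g_e=g$, and let $F_e(u)$ be $F_{\tau\tau'}$ if $(c(u),g,\tau,\tau')$ is forbidden and $\one\one^\top/3$ otherwise. Note that $F_e(u)$ depends on $u$ only through its colour.

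The matrix $M$ acts on six layers of functions on the torus. The functions $x_0$, $x_{1,l}$, $x_{5,l}$ are scalar, and $x_2$, $x_{3,e}$, $x_4$ take values in $\C^3$. Define
\begin{align*}
(Mx)_0(u)&=\avg_lx_{1,l}(u), &(Mx)_{1,l}(u)&=\tfrac13v_l^\top x_2(u),\\
(Mx)_2(u)&=\avg_ex_{3,e}(u), &(Mx)_{3,e}(u)&=F_e(u)\,x_4(u+g_e),\\
(Mx)_4(u)&=\avg_lv_l\,x_{5,l}(u), &(Mx)_{5,l}(u)&=x_0(u).
\end{align*}
Layer $0$ is split into one block per colour. Each of $x_{1,l}$, $x_2$, $x_{3,e}$, $x_4$ and $x_{5,l}$ is one block. The parity of a block is that of its layer.

(i) In each layer, give the coordinates at each site equal weights summing to one. All six maps are contractions, by Jensen's inequality, Lemma~\ref{lem:tri}(i) and $\|F_e(u)\|_2=1$. The weights depend only on $q$, and (i) follows.

(ii) Given a tiling, use the basis $O_{\tau(u)}$ at site $u$ in layers $2$, $3$ and $4$, and leave the other layers unchanged. Lemma~\ref{lem:tri} gives $V^{-1}MV\cge0$. Also $M\one=V\one=\one$.

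(iii) Suppose that $V$ is block diagonal and $\|V^{-1}MV\|_\infty\le1+\eps$. In the rest of the proof, $O(1)$ and $o(1)$ refer to $\eps\to0$ and are uniform over all instances with $q$ tiles and all such $V$. Matrix estimates are in $\|\cdot\|_\infty$.

Let $V_t$ be the part of $V$ on layer $t$, and let $J$ be the coloured index set of layer $0$. Write $(T^gx)(u)=x(u+g)$, and set
\[
S^g=V_0^{-1}T^gV_0,\qquad Z=V_2^{-1}(V_0\otimes I_3),\qquad \tilde Z=V_4^{-1}(V_0\otimes I_3).
\]
The matrix $F_e=\bigoplus_uF_e(u)$ commutes with $V_0\otimes I_3$, because $V_0$ preserves colours. Define
\[
C_l=\tfrac13(I\otimes v_l^\top)Z^{-1},\qquad
\Phi_e=ZF_e(S^{g_e}\otimes I_3)\tilde Z^{-1},\qquad
D_l=\tilde Z(I\otimes v_l).
\]
Apart from the averaging weights, these are the products of two consecutive blocks of $V^{-1}MV$ passing through $(1,l)$, $(3,e)$ and $(5,l)$. Hence each of $\avg_l|C_l|$, $\avg_e|\Phi_e|$ and $\avg_l|D_l|$ has norm at most $(1+\eps)^2$. Since the $v_l$ span $\R^3$, it follows that $Z^{-1}$ and $\tilde Z$ are $O(1)$. So are $Z=\Phi_0\tilde Z$ and $\tilde Z^{-1}=Z^{-1}\Phi_0$.

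Put $m_{lel'}(j)=\frac13v_l^\top F_e(j)v_{l'}\ge0$. The average of this quantity over $l,l'$ is one, and $C_l\Phi_eD_{l'}=\diag(m_{lel'})S^{g_e}$. Thus
\begin{equation}\label{eq:P}
P_{lel'}\dfn|C_l||\Phi_e||D_{l'}|\cge\diag(m_{lel'})|S^{g_e}|,\qquad
\avg_{l,e,l'}P_{lel'}\one\cle(1+\eps)^6\one .
\end{equation}

\emph{Step 1: $J$ is a model.} By \eqref{eq:P}, $\avg_e|S^{g_e}|\one\cle(1+\eps)^6\one$. For a row vector $y$, the function $\varphi(g)=\|yS^g\|_1$ on $\Z^2$ therefore satisfies
\[
\avg_e\varphi(g+g_e)\le(1+\eps)^6\varphi(g).
\]
Let $X_t$ be the random walk from $0$ whose steps are $g_e$, with $e$ uniform. Then $(1+\eps)^{-6t}\varphi(X_t)$ is a nonnegative supermartingale. Stopping it at time $t$, or at the first visit to $g$ if that is earlier, gives
\[
\varphi(g)\,\Pr(X\text{ visits }g\text{ by time }t)\le(1+\eps)^{6t}\varphi(0).
\]
The walk depends only on $q$. It is symmetric and irreducible on $\Z^2$ and has bounded steps, so it is recurrent, and the probability tends to one as $t\to\infty$. Choosing first $t$ large and then $\eps$ small gives $\|S^g\|_\infty\le1+o(1)$ for $g\in\Gs$.

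Since $(S^g)^{-1}=S^{-g}$, Lemma~\ref{lem:iso} shows that each of these $S^g$ is within $o(1)$ of a monomial matrix whose nonzero entries have modulus one. Let $\pi_g$ be the associated permutation. The identity $S^gS^{g'}=S^{g+g'}$ gives $\pi_{g'}\circ\pi_g=\pi_{g+g'}$ whenever $g,g',g+g'\in\Gs$. Hence $\pi_{(1,0)}$ and $\pi_{(0,1)}$ commute and generate an action with $j+g=\pi_g(j)$ for $g\in\Gs$.

The entry $(j,j+g)$ of $S^g$ is nonzero, whereas a colour block of $S^g$ vanishes if the same block of $T^g$ does. Thus $J$ is a model.

\emph{Step 2: each site receives exactly three coordinates.} By \eqref{eq:P} and Step 1, $[P_{lel'}\one]_j\ge m_{lel'}(j)-o(1)$. There are $O(1)$ triples $(l,e,l')$, so the bound on the average in \eqref{eq:P} implies
\begin{equation}\label{eq:tight}
[P_{lel'}\one]_j\le m_{lel'}(j)+o(1)\qquad\text{for all }j,l,e,l'.
\end{equation}
Split row $a$ of $Z$ into pieces $z_{ak}\in\C^{1\times3}$, and column $a$ of $Z^{-1}$ into pieces $y_{ja}\in\C^3$, where $j,k\in J$. Taking $e=0$ in \eqref{eq:tight} and using $\Phi_0D_{l'}=Z(I\otimes v_{l'})$ gives
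\begin{equation}\label{eq:loc}
\sum_a|v_l^\top y_{ja}|\sum_k|z_{ak}v_{l'}|\le v_l^\top v_{l'}+o(1).
\end{equation}
Since $\sum_ay_{ja}z_{aj}=I_3$, the terms with $k=j$ already contribute at least $v_l^\top v_{l'}$. Summing the remaining terms over $l,l'$ yields
\[
\sum_a\|y_{ja}\|_1\sum_{k\ne j}\|z_{ak}\|_1\le\eta^2
\]
for some positive $\eta=o(1)$ independent of $j$.

Call row $a$ \emph{local at $j$} if $\sum_{k\ne j}\|z_{ak}\|_1\le\eta$. The sum of $\|y_{ja}\|_1$ over the other rows is at most $\eta$. Hence the sum of $y_{ja}z_{aj}$ over the local rows is $I_3+o(1)$, and at least three rows are local at $j$. A row local at two sites would have $1$-norm at most $2\eta$. This is impossible for small $\eps$, since every row has $1$-norm at least $1/\|Z^{-1}\|_\infty$. There are only $3|J|$ rows, so exactly three are local at each site and every row is local somewhere.

The same argument applies to $\tilde Z$, because $C_l\Phi_0=\frac13(I\otimes v_l^\top)\tilde Z^{-1}$. Permuting the rows of $Z$ or $\tilde Z$ does not change $P_{lel'}$. We may therefore assume that
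\[
Z^{\pm1}=\bigoplus_{j\in J}Z_j^{\pm1}+o(1),\qquad
\tilde Z^{\pm1}=\bigoplus_{j\in J}\tilde Z_j^{\pm1}+o(1),
\]
where the $3\times3$ blocks and their inverses are $O(1)$.

\emph{Step 3: the coordinates select a tiling.} By \eqref{eq:loc} and its counterpart for $\tilde Z$, the blocks $Z_j$ and $\tilde Z_j$ satisfy the hypothesis of Lemma~\ref{lem:tri}(iii) up to $o(1)$. They lie in a fixed compact set of invertible matrices, so they are within $o(1)$ of exact solutions in that set. Let $\tau(j)$ and $\tilde\tau(j)$ be the tiles of these solutions.

With $k=j+g_e$, the $(j,k)$ entry of $P_{lel'}$ and \eqref{eq:tight} give
\[
|v_l^\top Z_j^{-1}|\,|Z_jF_e(j)\tilde Z_k^{-1}|\,|\tilde Z_kv_{l'}|\le v_l^\top F_e(j)v_{l'}+o(1).
\]
Substitute the exact solutions, whose monomial factors cancel, and average over $l,l'$. For $X=O_{\tau(j)}^\top F_e(j)O_{\tilde\tau(k)}$ we obtain
\[
\one^\top|X|\one\le3+o(1)=\one^\top X\one+o(1).
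\]
The matrix $X$ belongs to a finite set depending only on $q$. Hence $X\cge0$ once $\eps$ is at most some $\eps_0$ depending only on $q$. The test $e=0$ now gives $\tilde\tau=\tau$. The test $e=(g,\tau(j),\tau(j+g))$ and Lemma~\ref{lem:tri}(ii) show that $(c(j),g,\tau(j),\tau(j+g))$ is not forbidden.
\end{proof}

For a bipartite block matrix $M$ with $b$ blocks, write $M=M_1+M_2$, where $M_1$ contains the rows in even blocks and $M_2$ those in odd blocks. Then $M_1^2=M_2^2=0$. Let $\Omega$ be the diagonal matrix equal to $c$ on the $c$th block, $1\le c\le b$.

\begin{lem}\label{lem:two}
There is an absolute constant $C$ with the following property. Let $M$ be a real bipartite block matrix with $b$ blocks that is a contraction in a diagonally weighted Euclidean norm. Let $L\ge Cb^3$, put $\eta=Cb^3/L$, and define
\[
A_1=2M_1\otimes I_2+L\Omega\otimes J_2,\qquad A_2=2M_2\otimes I_2-L\Omega\otimes J_2,\qquad
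J_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
\begin{enumerate}[(i)]
\item The matrices $A_i-(1+\eta)I$ have a CQLF.
\item If $\|V^{-1}MV\|_\infty\le1$ for some block diagonal $V$, then $\alpha(A)\le1+\eta$.
\item $\nu(A)\ge\min\{2,\beta(M)-\eta\}$.
\end{enumerate}
\end{lem}
\begin{proof}
All constants in this proof are absolute. Diagonalizing $J_2$ replaces $M$ by $M\oplus M$ and $\Omega$ by $\Omega\oplus(-\Omega)$. We keep the same letters. There are now $2b$ blocks, on which $\Omega$ takes distinct integer values $\omega_c$ with $|\omega_c|\le b$. The value of $\beta$ is unchanged, and
\[
A_{1,2}=M\pm(E+\ii L\Omega),\qquad E=M_1-M_2 .
\]

(i), (ii) For (i), use the weighted Euclidean norm. For (ii), first apply $V$, which commutes with $\Omega$, and use $\|\cdot\|_\infty$. In both cases $\|E\|=\|M\|\le1$. Let $X$ have zero diagonal blocks and off-diagonal blocks $X_{cd}=\ii E_{cd}/(L(\omega_c-\omega_d))$. Then $\|X\|=O(b/L)$ and
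\[
(E+\ii L\Omega)(I+X)=(I+X)\,\ii L\Omega+EX .
\]
Consequently $(I+X)^{-1}A_{1,2}(I+X)=M\pm\ii L\Omega+R_{1,2}$ with $\|R_i\|=O(b/L)$.

In case (i), $\ii L\Omega$ is skew-adjoint, so we obtain a Hermitian Lyapunov matrix for the shifted modes. In the original coordinates its real part gives a CQLF. In case (ii), the comparison matrix is at most $|M|+|R_1|+|R_2|$, whose row sums are at most $1+O(b/L)$.

(iii) Suppose that $\hat A_i=V^{-1}A_iV$ satisfies $\mu_\infty(\hat A_i)\le\gamma\le2$ for $i=1,2$. We show that $\beta(M)\le\gamma+O(b^3/L)$. Estimates are now in $\|\cdot\|_\infty$.

The matrix $A_1=2M_1+\ii L\Omega$ is block triangular, with distinct scalar diagonal blocks. It is therefore diagonalizable, and
\[
e^{t\hat A_1/L}=\sum_ce^{\ii\omega_ct}Q^1_c ,
\]
where the $Q^1_c$ are the spectral projections of $\hat A_1$. This function has period $2\pi$, so its norm is at most $e^{4\pi/L}$ for all real $t$. Apply Lemma~\ref{lem:iso}. By continuity in $t$, the permutation is always the identity, and so the off-diagonal part is $O(1/L)$. The same holds for its Fourier coefficients $Q^1_c$.

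By idempotence, each diagonal entry $d$ of $Q^1_c$ satisfies $d-d^2=O(1/L^2)$. Thus $Q^1_c=\Pi^1_c+O(1/L)$ for a diagonal $0$--$1$ matrix $\Pi^1_c$. Since $b/L$ is small, $\sum_c\Pi^1_c=I$. Define $Q^2_c$ and $\Pi^2_c$ in the same way from $\hat A_2$ and its eigenvalues $-\ii L\omega_c$. Then
\[
\hat M\dfn V^{-1}MV=\tfrac12(\hat A_1+\hat A_2)=\frac{\ii L}{2}\sum_c\omega_c(\Pi^1_c-\Pi^2_c)+O(b^2).
\]
The sum is an integer diagonal matrix. If it were nonzero, Gershgorin's theorem for separated groups of discs would give $M$ an eigenvalue of modulus at least $L/2-O(b^2)>1$. This is impossible for a contraction. Hence $\Pi^1_c=\Pi^2_c\dfn\Pi_c$ for all $c$, and $\hat M=O(b^2)$.

Put $Q_c=Q^1_c$ for even blocks and $Q_c=Q^2_c$ for odd blocks. Since $M_1$ annihilates the even blocks and $M_2$ the odd ones, the range of $VQ_c$ is the coordinate subspace of block $c$. The matrix $T=\sum_cQ_c\Pi_c=I+O(b/L)$ is invertible, and each column of $VT$ lies in one block. Thus $VT$ is block diagonal after a permutation of its columns. In particular, $T^{-1}\hat MT$ has zero diagonal, and
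\[
\beta(M)\le\|T^{-1}\hat MT\|_\infty=\mu_\infty(T^{-1}\hat MT)\le\mu_\infty(\hat M)+O(b^3/L)\le\gamma+O(b^3/L).
\]
The last inequality uses the convexity of $\mu_\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prev}}

Let $\dot z=\Lambda_\sigma z+Ww$ with $z(0)=W_xx(0)$. Expanding the transition matrices in power series and using \eqref{eq:real} gives $x=Uz$. Lemma~\ref{lem:met}a) then yields \eqref{eq:trans}.

In the affine case, $X(T)=\max_{-\bar\tau\le t\le T}|x(t)|$ satisfies $X(T)\cle c+KFX(T)$ for a vector $c$ independent of $T$. Since $(I-KF)^{-1}\cge0$, the trajectory is bounded. Taking upper limits in \eqref{eq:trans} shows that $\bar x=\limsup|x(t)|$ satisfies $\bar x\cle K(F\bar x+\bar w)$, which gives \eqref{eq:ub}.

\subsection{Proof of Theorem~\ref{thm:hard}}

Call a tiling instance \emph{rigid} if the existence of a tiling of some model implies the existence of a tiling of the torus. Given a rigid instance, form $M$ by Lemma~\ref{lem:tile}. Apply Lemma~\ref{lem:two} with $L=\lceil8Cb^3/\eps_0\rceil$, and subtract $(1+\eps_0/2)I$ from both modes.

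The resulting pair has a CQLF. It satisfies $\alpha\le-3\eps_0/8$ if the torus has a tiling, and $\nu\ge3\eps_0/8$ otherwise. Division by an integer of size $O(b^4)$ makes both norms at most one. For fixed $q$, the margin is then at least a positive constant times $b^{-4}$. It remains to give two hard families of rigid instances.

(a) We reduce from graph $3$-colourability. Let the graph have vertex set $\Z_s$, and give every site of the torus its own colour. Every model is then isomorphic to the torus, so the instance is rigid.

The tiles are the nine pairs $(a_1,a_2)\in\{1,2,3\}^2$. Require $a_1$ to be constant in direction $(0,1)$ and $a_2$ to be constant in direction $(1,0)$. Using $g=0$, require $a_1=a_2$ at the sites $(x,x)$, and $a_1\ne a_2$ at the sites $(x,y)$ that are edges. Tilings correspond exactly to proper $3$-colourings. Since $b\le n$, the margin exceeds $n^{-5}$ for large $s$, which can be ensured by adding isolated vertices.

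(b) We use \cite[Theorem~2.2]{GI}: there are a fixed finite tile set, fixed horizontal and vertical adjacency rules, and a fixed corner tile, for which the following problem is NEXP-complete. Given an integer $\ell$ in binary, decide whether the $\ell\times\ell$ square has a tiling with that tile in all four corners.

We may assume $\ell\ge2$. Put $s=\ell+1$ and, for $0\le x,y<s$, define
\[
c(x,y)=\big([x=0],\ [y=0],\ \operatorname{sgn}(x-y)\big),
\]
where brackets denote truth values. Add a blank tile, required on the two axes and forbidden elsewhere. Impose the adjacency rules between nonblank tiles, and require the corner tile at the displacements $(\pm1,\pm1)$ from the origin. Tilings of the torus correspond to tilings of the square, and the rules involve only the first two components of the colour.

To prove rigidity, let $J$ be a model. Let $X$ and $Y$ be the subsets where the first and the second component, respectively, are true, and let $\Delta$ be the subset where the sign is zero. The colour counts give $|X|=|Y|=s$ and
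\[
X\cap Y=X\cap\Delta=Y\cap\Delta=\{j_0\}
\]
for a single point $j_0$. The condition on pairs of colours shows that $X$, $Y$ and $\Delta$ are invariant under $\pm(0,1)$, $\pm(1,0)$ and $\pm(1,1)$, respectively.

Take $j\in X$ and follow its cycle under $(1,0)$. As on the torus, the sign is nonpositive at $j$, is nonnegative at $j-(1,0)$, and never passes from $-1$ to $+1$ in one step. Hence $j+(t,0)\in\Delta$ for some $t$. It follows that $j-(0,t)\in X\cap\Delta=\{j_0\}$. Thus $X$ is a single cycle of $(0,1)$, of length $s$. By symmetry, $Y$ is a single cycle of $(1,0)$, of length $s$.

The map $u\mapsto j_0+u$ is therefore well defined on $\Z_s^2$. Moreover, $j_0+(x,y)\in X$ if and only if $j_0+(x,0)\in X\cap Y$, that is, if and only if $x=0$. The same reasoning applies to $Y$. The map preserves the first two colour components and the action, so a tiling of $J$ pulls back to the torus.

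Here $q$ and $b$ are bounded independently of $\ell$, so the margin exceeds an absolute rational constant $\eps_*>0$. The matrices are constructed in time polynomial in $\ell$. A polynomial-time algorithm for $\textsc{Gap}(\eps_*)$ would thus solve an NEXP-complete problem in exponential time.

\subsection{Proof of Theorem~\ref{thm:real}}

Take $M$ and $\eps_0$ from the proof of Theorem~\ref{thm:hard}(a), and let $A=(M_1,M_2,-L\Omega)$, where $L=\lceil2^{C'b^2}/\eps_0\rceil$ and $C'$ is a large absolute integer. This triple has polynomial bit length. If the graph is $3$-colourable, Lemma~\ref{lem:tile}(ii) gives a real $V$ for which all three modes are Metzler and their maximum is stochastic. We show that otherwise $\alpha(A)\ge\gamma\dfn1+\eps_0/2$. Subtracting $(1+\eps_0/4)I$ from each mode then completes the reduction.

Suppose that $\alpha(A)<\gamma$. By Lemma~\ref{lem:met}c), some $V$ has a comparison matrix with $\Lambda\one\cle\gamma\one$. Denote transformed matrices by hats, and use $\|\cdot\|_\infty$. Since $I+\hat M_i=e^{\hat M_i}$, we have $\|\hat M_i\|\le1+e^2<9$. The diagonal entries of $\Lambda$ are thus at least $-9$, and its off-diagonal row sums are at most $11$. Hence $\hat\Omega$ is within $11/L$ of a diagonal matrix $\Delta$.

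The polynomial $p(z)=\prod_{c=1}^b(z-c)$ annihilates $\hat\Omega$. Telescoping the product gives
\[
\|p(\Delta)\|\le11b\,(\|\Delta\|+b+1)^{b-1}/L .
\]
If $\|\Delta\|>3b+1$, this contradicts $\|p(\Delta)\|\ge(\|\Delta\|-b)^b$. So $\|\Delta\|\le3b+1$, and every diagonal entry of $\Delta$ is within $2^{O(b^2)}/L$ of one of $1,\dots,b$. Applying the Lagrange polynomials for these points shows that the spectral projections $Q_c$ of $\hat\Omega$ are within $2^{O(b^2)}/L$ of diagonal $0$--$1$ matrices $\Pi_c$ that sum to $I$.

As before, $T=\sum_cQ_c\Pi_c$ is within $2^{O(b^2)}/L$ of $I$, and $VT$ is block diagonal up to a column permutation. In this basis, $M_1$ and $M_2$ have zero diagonals and occupy disjoint rows. Therefore
\[
\beta(M)\le\max_{i=1,2}\mu_\infty(T^{-1}\hat M_iT)\le\gamma+2^{O(b^2)}/L<1+\eps_0 .
\]
By Lemma~\ref{lem:tile}(iii) and rigidity, the graph is $3$-colourable.

\subsection{Proof of Lemma~\ref{lem:tree}}

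Let $E=[I\ 0\ \cdots\ 0]$. For $r<k$, the matrix $E\Gamma_{i_1}\cdots\Gamma_{i_r}$ has the block $\chi_\omega(i_1,\dots,i_r)I$ at every word $\omega$ of length $r$, and zeros elsewhere. For $r=k$, it equals $SB_{i_1}\cdots B_{i_k}S^{-1}E$. Splitting an arbitrary product into pieces of length $k$ and a remainder gives
\[
U\Gamma_{i_1}\cdots\Gamma_{i_r}W=B_{i_1}\cdots B_{i_r}H\qquad(r\ge0).
\]
Expanding products of $(\Gamma_i-I)/h$ and of $(B_i-I)/h$ now gives \eqref{eq:real}.

Let $\Gamma$ be defined by \eqref{eq:tree} with every $z(i)$ replaced by one. Then $|\Gamma_i|\cle\Gamma$, so $\Lambda\cle(\Gamma-I)/h$. The matrix $\Gamma$ is block cyclic with respect to word length, and the product around the cycle is $G_k$. Hence $\srad(\Gamma)^k=\srad(G_k)$, and $E\Gamma^{tk+r}|W|=G_k^tG_r$ for $0\le r<k$. Both estimates follow from Lemma~\ref{lem:met} and the Neumann series for $(I-\Gamma)^{-1}$.

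\subsection{Proof of Theorem~\ref{thm:alg}}

We use the parameters \eqref{eq:par}. A competing realization may have arbitrarily large matrices $\Lambda_i$, in which case $|I+h\Lambda_i|$ gives no useful bound. The next lemma avoids this by joining the Euler step to rational functions that can be bounded through $\Lambda$ alone.

\begin{lem}\label{lem:interp}
Let $\Rl$ be admissible, and define the nonnegative matrices
\[
Y=\kappa I+\kappa^2(3I-\Lambda)^{-1},\qquad \Theta=(I+h^2Y^2)(I-h\Lambda)^{-1},\qquad X_r=|U|\Theta^r|W|.
\]
\begin{enumerate}[(i)]
\item For $r\ge1$, each function $f(i_1,\dots,i_r)=[B_{i_1}\cdots B_{i_r}H]_{jl}$ satisfies
\[
\|f\|_\pi\le(1+2Nh)^{\vartheta r}\,[X_r]_{jl}^{\,1-\vartheta}.
\]
\item If $\Lambda v=-\gamma v-y$ with $v,y\cge0$ and $\gamma\ge0$, then $\Theta\big((1+h\gamma)v+hy\big)\cle(1+h\eps/4)v$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For $|\phi|\le2$, let $\zeta=(1-\phi)/6$ and
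\[
g_\phi(s)=\frac{1}{1-hs}\left(1-\frac{h^2s^2}{(1-\zeta s)^2}\right),\qquad
f_\phi(i_1,\dots,i_r)=[g_\phi(A_{i_1})\cdots g_\phi(A_{i_r})H]_{jl}.
\]
Since $|\zeta|\le1/2$ and $\|A_i\|_2\le1$, the map $\phi\mapsto f_\phi$ is holomorphic near this disc. Also $g_1(s)=1+hs$, so $f_1=f$.

On $|\phi|=2$ we have $\|g_\phi(A_i)-I\|_2\le(h+4h^2)/(1-h)\le2h$. Write
$g_\phi(A_i)=I+\sum_{a\in\Ind}[i=a]\,(g_\phi(A_a)-I)$, where $[i=a]$ is the indicator, and expand the product. This gives
\begin{equation}\label{eq:outer}
\|f_\phi\|_\pi\le(1+2Nh)^r\qquad(|\phi|=2).
\end{equation}

Next let $|\phi|=\varrho\dfn2^{-\vartheta/(1-\vartheta)}\le1-\vartheta/2$. Then $\lambda=1/\zeta$ satisfies $\re\lambda\ge3$ and $|\lambda|\le\kappa$. The identity $s/(1-\zeta s)=\lambda^2/(\lambda-s)-\lambda$ and Lemma~\ref{lem:met}b) give
\[
|\Lambda_i(I-\zeta\Lambda_i)^{-1}|\cle Y,\qquad\text{and hence}\qquad|g_\phi(\Lambda_i)|\cle\Theta .
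\]
By Hermite interpolation, one polynomial agrees with $g_\phi$ on all the matrices $A_i$ and $\Lambda_i$. Thus \eqref{eq:real} implies $f_\phi=[Ug_\phi(\Lambda_{i_1})\cdots g_\phi(\Lambda_{i_r})W]_{jl}$. Each entry of $g_\phi(\Lambda_i)$ is the corresponding entry of $\Theta$ times a function of $i$ of modulus at most one. Expanding the product over paths of indices gives
\begin{equation}\label{eq:inner}
\|f_\phi\|_\pi\le[X_r]_{jl}\qquad(|\phi|=\varrho).
\end{equation}

Choose a linear functional of dual norm one whose value at $f_1$ is $\|f_1\|_\pi$, and apply Hadamard's three-circle theorem to its value at $f_\phi$. Since $\varrho^{1-\vartheta}2^\vartheta=1$, the bounds \eqref{eq:outer} and \eqref{eq:inner} give (i).

(ii) We have $(I-h\Lambda)v=(1+h\gamma)v+hy$, so the left-hand side equals $(I+h^2Y^2)v$. From $\Lambda v\cle0$ we get $(3I-\Lambda)^{-1}v\cle v/3$, and hence $Yv\cle\kappa^2v/2$. Therefore $h^2Y^2v\cle h^2\kappa^4v/4=h\eps v/4$.
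\end{proof}

\emph{Proof of (a).} Take $k\ge2$, of size $O((h\eps)^{-1}\log(2n))$, such that $(16n^4)^{1/k}\le e^{h\eps/8}$. Write $T_r(i_1,\dots,i_r)=B_{i_1}\cdots B_{i_r}$. We first compute $S$, without reference to any competing realization.

Let $\mathcal V$ be the real span of the $n^2$ entries of $T_k$, and let $d\le n^2$ be its dimension. We use the following result of \cite{AK}. Given a linear optimization oracle for a compact set spanning $\R^d$, polynomially many oracle calls and arithmetic operations produce $d$ points of the set such that every point of the set is a linear combination of them with coefficients in $[-2,2]$.

Apply this to the unit ball of $\|\cdot\|_\Al$ in $\mathcal V$. The oracle is a linear program, and taking vertex solutions keeps the bit lengths polynomial. We obtain a basis $f_1,\dots,f_d$ with $\|f_a\|_\Al\le1$ whose coordinate functionals satisfy $|\psi_a(f)|\le2\|f\|_\Al$. Thus
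\begin{equation}\label{eq:span}
T_k=\sum_{a=1}^df_aE_a ,
\end{equation}
where the real matrix $E_a$ is obtained by applying $\psi_a$ to each entry of $T_k$.

Let $\lambda$ be the least number $2^j$, with $j\ge-k$ an integer, such that $\lambda^2>\srad(\sum_aE_a\otimes E_a)$. This inequality holds exactly when the Lyapunov equation
\[
P=I+\lambda^{-2}\sum_aE_a^\top PE_a
\]
has a unique solution and that solution is positive definite. So $\lambda$ and $P$ are found by solving polynomially many linear systems. Rounding the diagonal of the $LDL^\top$ factorization of $P$ down to powers of four gives a rational $S$ with $S^\top S\le P\le4S^\top S$ as quadratic forms. Then $\|SE_aS^{-1}\|_2\le2\lambda$.

Set $\Rl^a=\Rl(S,k)$. By \eqref{eq:span}, every entry of $G_k$ is at most $2n^2\lambda$, so
\begin{equation}\label{eq:Gk}
\srad(G_k)\le2n^3\lambda .
\end{equation}

Now let $\Rl$ be any admissible realization, with comparison matrix $\Lambda$, and let $0<\gamma<-\ab(\Lambda)$. Since $|e^{A_1t}|\cle|U|e^{\Lambda t}|W_x|$ and $\|A_1\|_2\le1$, we have $\gamma<1$. Apply Lemma~\ref{lem:interp}(ii) to $v=-(\Lambda+\gamma I)^{-1}\one\succ0$. It gives $\Theta v\cle(1+h\eps/4)(1+h\gamma)^{-1}v$. Moreover,
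\[
\vartheta\log(1+2Nh)+(1-\vartheta)\log\frac{1+h\eps/4}{1+h\gamma}
\le h\Big(-\gamma+\frac{\eps}{12}+\frac\eps4+\vartheta+\frac h2\Big)\le h\Big(-\gamma+\frac\eps2\Big).
\]
By Lemma~\ref{lem:interp}(i), the entries of $T_r$ thus have projective norm $O(u^r)$ as $r\to\infty$, where $u=e^{h(-\gamma+\eps/2)}$. The implied constant may depend on $\Rl$ and $\gamma$.

Taking real or imaginary parts does not increase $\|\cdot\|_\pi$. By \eqref{eq:cmp} and the Hahn--Banach theorem, each $\psi_a$ therefore extends to a complex linear functional on all functions $\Ind^k\to\C$, with norm at most $c=4(1+\xi)^k$ with respect to $\|\cdot\|_\pi$. The functional $\psi_{a_1}\otimes\cdots\otimes\psi_{a_t}$ then has norm at most $c^t$, as is seen by evaluating it on the functions $\chi_\omega$. Applied entrywise to $T_{kt}$, it gives $E_{a_1}\cdots E_{a_t}$. All these products are thus $O((cu^k)^t)$, and
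\[
\srad\Big(\sum_aE_a\otimes E_a\Big)\le d\,c^2u^{2k}\le(ncu^k)^2 .
\]
The implied constant no longer appears. Since $u\ge1/2$, the choice of $\lambda$ gives $\lambda\le2ncu^k$. By \eqref{eq:Gk},
\[
\srad(G_k)^{1/k}\le(16n^4)^{1/k}(1+\xi)u\le e^{h(-\gamma+3\eps/4)} .
\]
Lemma~\ref{lem:tree} and the inequality $e^x-1\le x+x^2$ for $|x|\le1$ give $\ab(\Lambda(\Rl^a))\le-\gamma+3\eps/4+h\le-\gamma+\eps$. Letting $\gamma$ increase to $-\ab(\Lambda)$ proves (a).

\emph{Proof of (b).} Take $k\ge2$, of size $O\big((h\vartheta)^{-1}\log(n\bar K/(h\eps))\big)$, such that
\begin{equation}\label{eq:kb}
\frac{2\bar K}{h}(1+h)^{-\vartheta k}\le\frac{\eps}{8n\bar K},
\end{equation}
and set $\Rl^b=\Rl(I,k)$.

Let $\Rl$ be a competitor as in the statement. For a column $y$ of $|W|$, put $v=-(\Lambda+\eps I)^{-1}y$ and $\tilde v=(1+h\eps)v$. Let $c_0=1+h\eps/2$. Since $c_0(1+h\eps/4)\le1+h\eps$, Lemma~\ref{lem:interp}(ii) gives $c_0\Theta(\tilde v+hy)\cle\tilde v$. Iterating this inequality yields $h\sum_{r\ge1}(c_0\Theta)^ry\cle\tilde v$. Consequently
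\begin{equation}\label{eq:sum}
h\sum_{r\ge1}c_0^rX_r\cle(1+h\eps)K_\eps(\Rl).
\end{equation}

By \eqref{eq:par},
\[
\log\big[(1+\xi)(1+2Nh)^\vartheta(1+h)^\vartheta\big]\le h\eps/4\le(1-\vartheta)\log c_0 .
\]
Combine this with \eqref{eq:cmp}, Lemma~\ref{lem:interp}(i) and the weighted arithmetic--geometric mean inequality. For $1\le r\le k$ we obtain
\begin{equation}\label{eq:Gr}
[G_r]_{jl}\le\big(c_0^r[X_r]_{jl}\big)^{1-\vartheta}(1+h)^{-\vartheta r}
\le(1-\vartheta)c_0^r[X_r]_{jl}+\vartheta(1+h)^{-r},
\end{equation}
where only the columns $l\le n$ occur when $r=k$.

We have $G_0=|H|\cle\one\one^\top$, $(1-\vartheta)(1+h\eps)\le1$ and $h\sum_{r\ge1}(1+h)^{-r}=1$. Hence \eqref{eq:sum} and \eqref{eq:Gr} give
\begin{equation}\label{eq:head}
h\sum_{r=0}^{k-1}G_r\cle K_\eps(\Rl)+(h+\vartheta)\one\one^\top\cle K_\eps(\Rl)+\frac\eps2\one\one^\top .
\end{equation}

By \eqref{eq:sum}, the entries of $c_0^kX_k$ are at most $2\bar K/h$. The first inequality in \eqref{eq:Gr}, together with \eqref{eq:kb}, gives $\|G_k\|_\infty\le\eps/(8\bar K)$. So $\Rl^b$ is admissible by Lemma~\ref{lem:tree}, and $\|(I-G_k)^{-1}-I\|_\infty\le\eps/(4\bar K)$. The entries in \eqref{eq:head} are at most $2\bar K$, so multiplication by $(I-G_k)^{-1}$ increases each by at most $\eps/2$. Lemma~\ref{lem:tree} now proves (b).

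\emph{Proof of (c).} Both $\log|\Al|$ and $k/\log(2n\bar K)$ are bounded by polynomials in $N/\eps$. The order is at most $n|\Al|^k$. The matrices $C_\omega$ require at most $npk$ linear programs, each with at most $|\Al|^k$ variables and $2N^k$ real equations. Their data, and the additional computations in (a), have size polynomial in these numbers and the input length. Polynomial-time linear programming completes the proof.

\subsection{Proof of Corollary~\ref{cor:sep}}

The first assertion follows from Theorem~\ref{thm:alg}(a). For the second, suppose that such an algorithm exists, and run it, within its time bound, on an instance of $\textsc{Gap}(\eps_*)$. On a YES instance it returns a $V$ whose comparison matrix has negative spectral abscissa. On a NO instance every invertible $V$ gives an abscissa greater than $\eps_*$. The abscissa can be approximated to within $\eps_*/3$ in polynomial time, so the two cases can be distinguished. Theorem~\ref{thm:hard}(b) then gives $\mathrm{EXP}=\mathrm{NEXP}$.

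\begin{thebibliography}{99}\small

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.

\bibitem{BF} L.~Benvenuti and L.~Farina. A tutorial on the positive realization problem. \emph{IEEE Trans. Automat. Control}, 49, 2004.

\bibitem{BS} G.~O. Berger and S.~Sankaranarayanan. Learning fixed-complexity polyhedral Lyapunov functions from counterexamples. arXiv:2204.06693, 2022.

\bibitem{BN} V.~D. Blondel and Yu.~Nesterov. Computationally efficient approximations of the joint spectral radius. \emph{SIAM J. Matrix Anal. Appl.}, 27, 2005.

\bibitem{GI} D.~Gottesman and S.~Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. \emph{Theory of Computing}, 9, 2013. Numbering as in arXiv:0905.2419.

\bibitem{GO} L.~Gurvits and A.~Olshevsky. On the NP-hardness of checking matrix polytope stability and continuous-time switching stability. \emph{IEEE Trans. Automat. Control}, 54, 2009.

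\bibitem{HS10} H.~Haimovich and M.~M. Seron. Componentwise ultimate bound and invariant set computation for switched linear systems. \emph{Automatica}, 46, 2010.

\bibitem{HS} H.~Haimovich and M.~M. Seron. Bounds and invariant sets for a class of switching systems with delayed-state-dependent perturbations. arXiv:1202.0455, 2012.

\bibitem{HSS} K.~Huang, N.~D. Sidiropoulos and A.~Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. \emph{IEEE Trans. Signal Process.}, 62, 2014.

\bibitem{KHS} E.~Kofman, H.~Haimovich and M.~M. Seron. A systematic method to obtain ultimate bounds for perturbed systems. \emph{Internat. J. Control}, 80, 2007.

\bibitem{Lib} D.~Liberzon. \emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{MMK} Y.~Mori, T.~Mori and Y.~Kuroe. Some new subclasses of systems having a common quadratic Lyapunov function and comparison of known subclasses. In \emph{Proc. 40th IEEE Conf. on Decision and Control}, 2001.

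\bibitem{REZ} T.~Ra\"issi, D.~Efimov and A.~Zolghadri. Interval state estimation for a class of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 57, 2012.

\bibitem{ShSh} O.~M. Shalit and E.~Shamovich. A spectral radius for matrices over an operator space. arXiv:2501.01325, 2025.

\bibitem{SS} K.~Shen and J.~K. Scott. Rapid and accurate reachability analysis for nonlinear dynamic systems by exploiting model redundancy. \emph{Comput. Chem. Eng.}, 106, 2017.

\bibitem{TB} J.~N. Tsitsiklis and V.~D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. \emph{Math. Control Signals Systems}, 10, 1997.

\bibitem{Vav} S.~A. Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM J. Optim.}, 20, 2009.

\end{thebibliography}

\end{document}
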